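# Quality Sensitive Price Competition Beyond Mean Valid Graphs: Two Channel States Versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Sarkar modeled a spectrum market in which $l$ primaries privately observe their channels, choose independent sets of a conflict graph, and compete in prices for $m<l$ secondaries at each location. When an available channel is in one of $n$ states, the same at all locations, they computed a symmetric Nash equilibrium (NE) on mean valid graphs and proved it unique on linear graphs. We work in this setting, with finite graphs and their condition on the penalty functions. For every $n$, we extend their explicit NE to a strictly larger class, which contains all finite node symmetric graphs. For $n=2$ we treat every bipartite graph: the node selection probabilities of a symmetric NE are unique, and in a fixed market an $\varepsilon$-equilibrium is obtained from a number of minimum cuts polynomial in the graph size and $1/\varepsilon$. When $m\ge2$, the restriction to two states is sharp. For $n=3$ we construct a market with different symmetric NEs on a bipartite mean valid graph, which answers a question left open by Ghosh and Sarkar. For each $n\ge3$ we construct a fixed market in which finding an $\varepsilon$-equilibrium on bipartite graphs is PPAD-complete for a constant $\varepsilon$. Throughout, $\varepsilon$ is an additive error in total payoff, and $\varepsilon$-equilibria use the exact single location pricing rule.

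## I. Introduction

### A. Motivation

A license holder (primary) that leases its channel to unlicensed users (secondaries) must decide where to offer the channel and what to charge. The chosen locations must not interfere, so they form an independent set of a conflict graph. Large independent sets offer more sales but also attract more competitors, and the right balance depends on the quality of the channel.

Ghosh and Sarkar [1] resolved this trade-off on *mean valid* graphs. That class contains several regular layouts, but it excludes even some trees with six nodes. They also left open whether a mean valid graph can have symmetric NEs other than those they constructed [1, Section IV-G]. We ask how far their solution extends and when it is the only one. Bipartite graphs are the natural test case. They include all trees and all subgraphs of the square lattice, and a best response on them is easy to compute.

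### B. Our Contributions

We use the first setting of [1], where each channel has one state across the region. The penalty functions satisfy Assumption 1 of [1], recalled below.

*Any number of states* (Section IV). We extend the explicit threshold NE of [1, Theorem 4] to *fractionally mean valid* graphs (Theorem 1). The proof is short, because the payoff at a node is a homogeneous increasing function of the sale probabilities there.

*Two states* (Section V). On every bipartite graph a symmetric NE exists, and its node selection probabilities, penalty distributions and payoffs are unique. A monotone sequence of minimum cut computations gives an $\varepsilon$-equilibrium (Theorem 2). No condition on the sizes of independent sets is needed.

*Three or more states* (Section VI). Let $l>m\ge2$. For suitable penalties and state probabilities with $n=3$, uniqueness fails on a bipartite mean valid graph with 52 nodes (Theorem 3). For every $n\ge3$ there is a fixed market in which finding an $\varepsilon$-equilibrium on a given bipartite graph is PPAD-complete (Theorem 4). Both constructions use the main penalty family of [1]: a convex function of the price minus a quality term. We do not prove either negative result for $m=1$.

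### C. Related Literature

Kasbekar and Sarkar [3] introduced mean valid graphs and computed a symmetric NE on them for $n=1$. Ghosh and Sarkar solved the single location game for all $n$ in [2] and treated multiple locations in [1], which is the closest work to ours. We use their pricing results. Their uniqueness theorem [1, Theorem 6] allows all $n$ and determines the whole distribution over independent sets, but it covers only linear graphs.

Our game resembles a congestion game with one class of users per channel state. Bhaskar et al. [4] found a related difference between two and three player types for uniqueness in splittable routing. Klimm and Warode [5] proved PPAD-hardness of multi-class Wardrop equilibria, where costs can be chosen separately for each class and edge. Hajiaghayi and Shin [6] proved it for Bertrand networks, where the number of sellers grows with the graph. In Theorem 4 the numbers of sellers and states are fixed, all locations are identical, and every state has the same feasible sets.

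Our algorithm combines standard tools: monotone iteration [7], the reduction of maximum weight closure to minimum cut [8], and optimization by level sets [9]. Our negative results use the bipartite graph of a partial order, as in Herzog and Hibi [10]. The hardness proof reduces from the Pure-Circuit problem of Deligkas et al. [11].

## II. System Model

### A. Channel State

There are $l$ primaries, and $m$ secondaries at each location, with $1\le m<l$. The channels are independent. A channel is in state $j\in\{1,\dots,n\}$ at all locations with probability $q_j>0$, and is otherwise unavailable. We assume $Q=\sum_jq_j<1$. Each primary observes only its own state.

### B. Penalty Functions

A channel in state $j$ offered at price $p$ has penalty $g_j(p)$. The function $g_j$ is continuous and strictly increasing, with inverse $f_j$, and $g_j<g_i$ for $j>i$. At each location, the $m$ offers of lowest penalty are accepted among those with penalty at most $v$. Ties are broken symmetrically. A sale at penalty $t$ earns $f_j(t)-c$, where $c$ is the transaction cost and $f_1(v)>c$.

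**Assumption 1** ([1]). For $i<j$, the ratio $(f_i(t)-c)/(f_j(t)-c)$ is strictly increasing for $t>g_i(c)$.

This holds when $g_j(p)=h_1(p)-h_2(j)$ with $h_1$ convex and $h_1,h_2$ strictly increasing [2]. We call the data $l,m,n,c,v,(q_j),(g_j)$ a *market*.

### C. Conflict Graph and Solution Concept

The locations are the nodes of a finite graph $G=(V,E)$. In each state, a primary randomizes over an independent set and a penalty at each node of that set. Its payoff is the sum of its earnings. A symmetric NE is a common strategy from which no primary gains by deviating in any state.

Let $x_{a,j}$ be the probability of selecting node $a$ in state $j$. Then $x_j=(x_{a,j})_a$ lies in $\mathcal S(G)$, the convex hull of the indicator vectors of independent sets. We call $x=(x_1,\dots,x_n)$ the *selection profile*.

## III. Initial Results

### A. A Separation Result

Let
$$W(\gamma)=\sum_{i=0}^{m-1}\binom{l-1}{i}\gamma^i(1-\gamma)^{l-1-i}.$$
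This function decreases strictly from $1$ to $0$ on $[0,1]$, and $|W'|\le l-1$. Given $x$, put
$$\gamma_{a,j}=\sum_{k\ge j}q_kx_{a,k},\qquad w_{a,j}=W(\gamma_{a,j}),\qquad w_{a,n+1}=1.$$
Starting from $L_{a,0}=v$, define
$$u_{a,j}=\big(f_j(L_{a,j-1})-c\big)w_{a,j},\qquad L_{a,j}=g_j\Big(c+\frac{u_{a,j}}{w_{a,j+1}}\Big).\tag{1}$$

**Lemma 1** ([2]; [1, Theorem 1 and Lemma 2]). *In a symmetric NE, the selection profile $x$ determines the penalty distributions at each node $a$. They are continuous. A state $k$ with $x_{a,k}>0$ uses the interval $[L_{a,k},L_{a,k-1}]$, and an offer with penalty $t$ in this interval sells with probability $u_{a,k}/(f_k(t)-c)$.*

These distributions are defined for every selection profile. We call them the *canonical prices*. Against them, a primary in state $j$ earns $u_{a,k}(f_j(t)-c)/(f_k(t)-c)$ on the $k$th interval. By Assumption 1, wherever it is positive this increases in $t$ for $k>j$ and decreases for $k<j$. Below $L_{a,n}$ a sale is certain. Hence $u_{a,j}$ is the best payoff at $a$ in state $j$, even if $x_{a,j}=0$. Comparison with the penalty $v$ gives $u_{a,j}\ge(f_1(v)-c)W(Q)>0$.

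**Definition 1.** A selection profile $x$ is an *$\varepsilon$-equilibrium* if
$$\langle u_j(x),\,y-x_j\rangle\le\varepsilon\qquad\text{for all } j\text{ and all } y\in\mathcal S(G).\tag{2}$$

Thus, when everyone uses $x$ with canonical prices, no deviation in locations or prices gains more than $\varepsilon$. The $0$-equilibria are exactly the selection profiles of symmetric NEs.

### B. The Payoff at a Node

**Lemma 2.** *We have $u_{a,j}=\Phi_j(w_{a,1},\dots,w_{a,j})$, where $\Phi_j$ is defined on positive nondecreasing sequences and is homogeneous of degree one. If $w\le w'$ and $w\ne w'$, then $\Phi_j(w)<\Phi_j(w')$. Moreover, $u_{a,j}$ is Lipschitz in $(x_{a,k})_k$ for the maximum norm, with constant*
$$\Lambda=(l-1)(f_n(v)-c)/W(Q).$$

*Proof.* For $0<y\le f_j(v)-c$, let $T_j(y)=f_{j+1}(g_j(c+y))-c$. By (1),
$$\Phi_1=(f_1(v)-c)w_1,\qquad \Phi_{j+1}=w_{j+1}T_j(\Phi_j/w_{j+1}).$$
Inductively $\Phi_j\le(f_j(v)-c)w_j$, so these functions are well defined. They are clearly homogeneous.

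The function $T_j$ is strictly increasing, and $T_j(y)/y$ is strictly decreasing by Assumption 1. Let $(u,w)\le(u',w')$ be distinct pairs. Then $wT_j(u/w)<w'T_j(u'/w')$: use the first property if $u/w\le u'/w'$, and the second otherwise. Strict monotonicity follows by induction.

If each $x_{a,k}$ changes by at most $s$, each $w_{a,k}$ changes by a factor of at most $1+(l-1)s/W(Q)$. By homogeneity and monotonicity, so does $u_{a,j}$. Since $u_{a,j}\le f_n(v)-c$, the last claim follows. ∎

## IV. An Explicit NE for Any Number of States

### A. Fractionally Mean Valid Graphs

**Definition 2.** A graph is *fractionally mean valid* if there are a partition $V=V_1\cup\dots\cup V_d$ and numbers $\pi_s\in(0,1]$ with the following properties, where $M_s=\pi_s|V_s|$.

1. Some random independent set $J_s\subseteq V_s$ contains each node of $V_s$ with probability $\pi_s$.
2. Every independent set $I$ satisfies $\sum_s|I\cap V_s|/M_s\le1$.

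Mean valid graphs are the case in which $d\ge2$ and all $\pi_s=1$. Every finite node symmetric graph qualifies with $d=1$: apply a uniformly random automorphism to a maximum independent set. This includes odd cycles of length at least five, which are not mean valid. The class is also closed under joining two graphs by all possible edges.

### B. Existence

For $0\le\lambda\le\max_sM_s$, let
$$y_s(\lambda)=\pi_s^{-1}W^{-1}\big(\min\{1,\lambda/M_s\}\big).$$
The sum $\sum_sy_s$ is continuous and decreases strictly from a value of at least $1$ to $0$. So there are unique numbers $0<\lambda_1<\dots<\lambda_{n+1}=\max_sM_s$ with $\sum_sy_s(\lambda_j)=\sum_{k\ge j}q_k$. Put
$$t_{s,j}=\big(y_s(\lambda_j)-y_s(\lambda_{j+1})\big)/q_j.$$
For each $j$ this is a probability distribution on $\{1,\dots,d\}$, and $t_{s,j}>0$ exactly when $M_s>\lambda_j$.

**Theorem 1.** *Consider any market satisfying Assumption 1 on a fractionally mean valid graph. Selecting $J_s$ with probability $t_{s,j}$ in state $j$, and using canonical prices, is a symmetric NE.*

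When all $\pi_s=1$, this is the NE of [1, Theorem 4]. As there, the size threshold $\lambda_j$ rises with the channel quality.

#### 1) Proof of Theorem 1

For $a\in V_s$ we have $\gamma_{a,k}=\pi_sy_s(\lambda_k)$, and so $M_sw_{a,k}=\min\{M_s,\lambda_k\}$. By Lemma 2,
$$M_su_{a,j}=\Phi_j\big(\min\{M_s,\lambda_1\},\dots,\min\{M_s,\lambda_j\}\big)\le\Phi_j(\lambda_1,\dots,\lambda_j),$$
with equality if $t_{s,j}>0$. The proposed strategy therefore earns $\Phi_j(\lambda_1,\dots,\lambda_j)$ in state $j$. By property 2, no independent set earns more. ∎

## V. Bipartite Graphs with Two States

Bipartite graphs need not be mean valid. Adding the inequalities in property 2 for the two sides shows that a mean valid partition of a bipartite graph has $d=2$. Now take two adjacent nodes and attach two leaves to each. Both sides of this tree have size three, but the four leaves are independent, so property 2 fails.

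**Theorem 2.** *Let $G$ be bipartite, let $n=2$, and let Assumption 1 hold.*

*(a) A symmetric NE exists. All symmetric NEs have the same selection profile, penalty distributions and payoffs. The profile can be implemented with at most $|V|+1$ independent sets per state.*

*(b) Let $\varepsilon>0$ and $N=\lceil\Lambda|V|/\varepsilon\rceil$. Given the single location payoffs (1) on the grid $\{0,1/N,\dots,1\}^2$, an $\varepsilon$-equilibrium can be found with $O(|V|N^2)$ minimum cut computations on networks with $|V|+2$ nodes.*

For example, in a fixed rational market with piecewise linear penalties, the running time is polynomial in $|V|$ and $1/\varepsilon$.

### A. A Change of Variables

Let $A,B$ be the sides of $G$. Put $\sigma_a=1$ and $y_a=x_a$ on $A$. Put $\sigma_b=-1$ and $y_b=1-x_b$ on $B$. This maps $\mathcal S(G)$ into
$$\mathcal O=\{y\in[0,1]^V:\ y_a\le y_b\text{ for every edge }ab\text{ with }a\in A,\ b\in B\}.$$
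Call $U\subseteq V$ *closed* if its indicator lies in $\mathcal O$. In that case $(U\cap A)\cup(B\setminus U)$ is independent.

For $y\in\mathcal O$ and $t$ uniform on $(0,1]$, the set $\{a:y_a\ge t\}$ is closed and has marginals $y$. So the map is onto, and every point of $\mathcal S(G)$ is a mixture of at most $|V|+1$ independent sets. In the new variables, state $j$ maximizes $\sum_a\sigma_au_{a,j}y_a$ over $\mathcal O$.

### B. Proof of Theorem 2

#### 1) Uniqueness

Let $y,y'$ be two equilibria. Put $\Delta_{a,j}=q_j(y_{a,j}-y'_{a,j})$ and $\Delta=\max_{a,j}|\Delta_{a,j}|$, and suppose that $\Delta>0$. Let $j=2$ if state 2 attains this maximum, and $j=1$ otherwise. After exchanging $y$ and $y'$ if necessary, the set $S=\{a:\Delta_{a,j}=\Delta\}$ is nonempty.

We can lower $y_j$ slightly on $S$ and remain in $\mathcal O$. Indeed $y_j>0$ on $S$, and an edge with $a\in A\setminus S$ and $b\in B\cap S$ satisfies
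$$y_{a,j}<y'_{a,j}+\Delta/q_j\le y'_{b,j}+\Delta/q_j=y_{b,j}.$$
In the same way we can raise $y'_j$ slightly on $S$. Neither change is profitable, so
$$\sum_{a\in S}\sigma_a(u_{a,j}-u'_{a,j})\ge0.\tag{3}$$

For $a\in S$ we have
$$\sigma_a(\gamma_{a,1}-\gamma'_{a,1})=\Delta_{a,1}+\Delta_{a,2}\ge0.$$
If $j=1$, this inequality is strict, because $|\Delta_{a,2}|<\Delta$. If $j=2$, then also $\sigma_a(\gamma_{a,2}-\gamma'_{a,2})=\Delta>0$. In either case Lemma 2 makes every term of (3) negative, a contradiction. So the selection profile is unique, and Lemma 1 determines the penalty distributions and payoffs.

#### 2) Computation and existence

Let $r_{a,j}(s_1,s_2)$ be the value of $\sigma_au_{a,j}$ when $(y_{a,1},y_{a,2})=(s_1,s_2)$. By Lemma 2 it is $\Lambda$-Lipschitz and nonincreasing in both arguments, on either side of the graph.

Unions and intersections of closed sets are closed. Hence any node weights have a largest closed set of maximum weight, and one minimum cut finds it [8]. This set grows with the weights. To see this, let $U,U'$ correspond to weights $r\le r'$. Then
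$$r'(U\setminus U')\ge r(U)-r(U\cap U')\ge0.$$
So $U\cup U'$ is optimal for $r'$, which gives $U\subseteq U'$.

Given a grid vector $y_2$, let $U_k$ be the largest optimal closed set for the weights $r_{a,1}(k/N,y_{a,2})$, for $k=1,\dots,N$. Then $U_1\supseteq\dots\supseteq U_N$. Define
$$\mathcal R_1(y_2)=\frac1N\sum_{k=1}^N\mathbf 1_{U_k},$$
and define $\mathcal R_2(y_1)$ in the same way from the weights $r_{a,2}(y_{a,1},k/N)$.

Both maps reverse order. The iterates of $\mathcal R_1\circ\mathcal R_2$ from $y_1=0$ therefore increase. Within $|V|N+1$ rounds, each using $2N$ cuts, we reach a pair with $y_1=\mathcal R_1(y_2)$ and $y_2=\mathcal R_2(y_1)$.

For this pair, put $\rho_a(t)=r_{a,1}(\lceil Nt\rceil/N,y_{a,2})$ and
$$\Theta(y)=\sum_a\int_0^{y_a}\rho_a(t)\,dt=\int_0^1\sum_{a:\,y_a\ge t}\rho_a(t)\,dt.$$
The vector $y_1$ maximizes the last integrand for every $t\in(0,1]$, so it maximizes $\Theta$ on $\mathcal O$. The one-sided derivative of $\Theta$ at $y_1$ towards any $y\in\mathcal O$ is thus nonpositive. The one-sided limits of $\rho_a$ at $y_{a,1}$ are within $\Lambda/N$ of $r_{a,1}(y_{a,1},y_{a,2})$. Hence a deviation in state 1 gains at most $\Lambda|V|/N\le\varepsilon$. The same argument applies to state 2, which proves (b).

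Letting $\varepsilon\to0$ and taking a limit point gives an exact equilibrium. This completes (a). ∎

## VI. Bipartite Graphs with Three or More States

In this section $l>m\ge2$ and $c$ are arbitrary, with $c$ rational in Theorem 4. Call a market *convex* if $g_j(p)=h_1(p)-h_2(j)$, where $h_1$ is convex and piecewise linear and $h_1,h_2$ are strictly increasing. Such markets satisfy Assumption 1.

### A. Multiple Symmetric NEs

**Theorem 3.** *For every $l>m\ge2$ there is a convex market with $n=3$ that has two symmetric NEs with different selection profiles on a bipartite mean valid graph with 52 nodes. In one of them, states 2 and 3 each select, with probability one, an independent set that belongs to no mean valid partition.*

Ghosh and Sarkar showed that the NEs they build from mean valid partitions share one selection profile [1, Theorem 5]. Theorem 3 shows that this does not extend to all symmetric NEs. We prove it in Appendix B.

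### B. Computational Complexity

**Theorem 4.** *For every $l>m\ge2$ and $n\ge3$ there are a convex market with rational data and a constant $\varepsilon>0$ for which the following problem is PPAD-complete: given a bipartite conflict graph, find an $\varepsilon$-equilibrium in the sense of Definition 1.*

The graph is the only input. Thus, for $m\ge2$, the polynomial bound in Theorem 2(b) cannot be extended to three states unless every PPAD problem can be solved in polynomial time.

#### 1) Outline of Proof of Theorem 4

We make states 2 and 3 rare. Since $m\ge2$, the payoffs at a node then depend, to first order, only on the total probability of an offer there. We next use graphs whose maximal independent sets correspond to the up-sets of a partial order.

Four heavy elements of the order, called anchors, separate the states. They allow us to impose an equality on one state without constraining the other two. Chains of such equalities, alternating between states 1 and 2, evaluate affine expressions. State 3 stores the variables of a circuit. A kink in $h_1$ makes each variable respond strongly to the gate that computes it and weakly to the gate that reads it. The details are in Appendix C.

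## VII. Conclusions and Future Work

When channel states are constant across locations, the explicit NE of Ghosh and Sarkar extends to fractionally mean valid graphs. On bipartite graphs, two states give a unique selection profile and an efficient approximation algorithm. For $m\ge2$, three states already allow multiple profiles and PPAD-hardness.

We leave open whether Theorems 3 and 4 hold for $m=1$. Our hard instances have unbounded degrees and a very small $\varepsilon$, so the complexity on subgraphs of the square lattice also remains open.

## Appendix

### A. Markets and Graphs Used in Section VI

#### 1) The markets

Fix a rational $\gamma_0\in(0,1/4)$ with $w_0:=W(\gamma_0)\ge3/4$. Fix rational parameters $R_2,R_3>0$, $k_2,k_3\ge0$ and $\rho_2,\rho_3\in(0,1]$. For a large integer $D$, put
$$\delta=\frac{w_0}{D|W'(\gamma_0)|},\qquad q_2=2R_2\delta,\qquad q_3=2R_3\delta,\qquad q_1=2\gamma_0-q_2-q_3.$$
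Let $R_1=q_1/(2\delta)$, which tends to infinity with $D$.

Put $(p_1,p_2,p_3)=(w_0,2w_0,10w_0)$. Let $h$ be continuous, with $h(0)=0$, slope $1$ up to $p_2$, slope $1/\rho_2$ between $p_2$ and $p_3$, and slope $1/(\rho_2\rho_3)$ afterwards. Take $v=1$ and
$$g_j(p)=h(p-c)-H_j,\qquad H_1=0,\qquad H_j=h(p_j)-w_0(1-k_j/D)\quad(j=2,3).$$
For large $D$ this is a convex market. For bounded $z$ and large $D$, direct inversion gives
$$f_j\big(w_0(1-z/D)\big)-c=p_j\big(1-\varphi_j(z)/D\big),\tag{4}$$
where
$$\varphi_1(z)=z,\quad \varphi_2(z)=\tfrac12\max\{z-k_2,\rho_2(z-k_2)\},\quad \varphi_3(z)=\tfrac{\rho_2}{10}\max\{z-k_3,\rho_3(z-k_3)\}.$$
Let $F_j(z)=(\varphi_j(z)-\varphi_j(-z))/2$. These functions are odd and increasing, and $|F_j(z)|\le|z|$. For $z\ge0$,
$$F_1(z)=z,\quad F_2(z)=\tfrac12\Big[\rho_2z+\tfrac{1-\rho_2}2(z-k_2)^+\Big],\quad F_3(z)=\tfrac{\rho_2}{10}\Big[\rho_3z+\tfrac{1-\rho_3}2(z-k_3)^+\Big].\tag{5}$$

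#### 2) The graphs

Let $\mathcal E$ be a finite partially ordered set. Give each element $e$ a rational *weight* $\mu_e>0$ and a rational *bias* $\beta_e$ with $|\beta_e|<D$. Create disjoint node sets $A_e$ and $B_e$ of sizes $\mu_e(1+\beta_e/D)$ and $\mu_e(1-\beta_e/D)$. If necessary, multiply all sizes by one common factor to make them integers. We omit this factor from the formulas, since it affects no comparison. Join all of $A_e$ to all of $B_{e'}$ whenever $e\le e'$.

An *up-set* is a set $U\subseteq\mathcal E$ that contains every element above each of its members. For an up-set $U$, the set
$$I(U)=\bigcup_{e\in U}A_e\ \cup\ \bigcup_{e\notin U}B_e$$
is independent. Every independent set $I$ lies in one of these: take the up-set generated by $\{e:I\cap A_e\ne\emptyset\}$.

A mixture of the sets $I(U)$ in state $j$ selects each node of $A_e$ with some probability $y_{e,j}$, and each node of $B_e$ with probability $1-y_{e,j}$. By taking level sets, the possible $y_{\cdot,j}$ are exactly the order preserving maps $\mathcal E\to[0,1]$. Put
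$$\xi_{e,j}=R_j(2y_{e,j}-1)\in[-R_j,R_j],\qquad z_e=\xi_{e,1}+\xi_{e,2}+\xi_{e,3}.$$
Then $\gamma_{a,1}=\gamma_0+\delta z_e$ on $A_e$, and $\gamma_{a,1}=\gamma_0-\delta z_e$ on $B_e$.

Let $\tilde u_{a,j}=u_{a,j}+O(D^{-2})$ be the node payoffs, possibly perturbed, with a uniform error bound. Define the *gain* of $e$ in state $j$ by
$$\Gamma_{e,j}=\frac D{2p_j}\Big(\sum_{a\in A_e}\tilde u_{a,j}-\sum_{b\in B_e}\tilde u_{b,j}\Big).$$
The mixture in state $j$ is optimal for $\tilde u_j$ exactly when $\xi_{\cdot,j}$ maximizes $\sum_e\Gamma_{e,j}\xi_e$ among order preserving maps $\xi:\mathcal E\to[-R_j,R_j]$.

**Lemma 3.** *Fix a bound on the biases. For large $D$ the following hold, with constants independent of $D$ and $\mathcal E$.*

*(a) If $z_e$ lies in a fixed bounded interval, then $\Gamma_{e,j}=\mu_e\big(\beta_e-F_j(z_e)+O(1/D)\big)$.*

*(b) There is $Z_0$ such that $\Gamma_{e,1}$ and $z_e$ have opposite signs whenever $|z_e|>Z_0$.*

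*Proof.* (a) Consider a node with $\gamma_1=\gamma_0+\delta z$, where $z$ is bounded. Then $w_1=w_0(1-z/D)+O(D^{-2})$. Since $m\ge2$, we have $W(\gamma)=1-O(\gamma^2)$, so $w_2$ and $w_3$ are $1-O(D^{-2})$.

The functions $f_j,g_j$ are Lipschitz uniformly in $D$. So (1) gives $u_1=w_1$, and $L_1$ and $L_2$ both equal $w_1+O(D^{-2})$. By (4),
$$u_j=p_j\big(1-\varphi_j(z)/D\big)+O(D^{-2}).$$
Substitute this into the definition of $\Gamma_{e,j}$, with $z=z_e$ on $A_e$ and $z=-z_e$ on $B_e$.

(b) We have
$$\frac{\Gamma_{e,1}}{\mu_e}=-\frac D{2w_0}\big(W(\gamma_0-\delta z_e)-W(\gamma_0+\delta z_e)\big)+O(1).$$
The quotient $(W(\gamma_0-s)-W(\gamma_0+s))/s$ is bounded below by a positive constant for $0<|s|\le\gamma_0$. Also $D\delta$ is a positive constant. The claim follows. ∎

### B. Proof of Theorem 3

Take $R_2=2$, $R_3=3/2$, $k_2=1$, $k_3=2$ and $\rho_2=\rho_3=1/50$. Let $\mathcal E=\{e_1,e_2,e_3,e'_1,e'_2,e'_3\}$, where the only strict relations are $e_i<e'_k$ for $i\ne k$. All biases are zero. Both $e_k$ and $e'_k$ have weight $\mu_k$, where $(\mu_1,\mu_2,\mu_3)=(9,3,1)$.

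The graph is connected, has 26 nodes on each side, and has a perfect matching. It is therefore mean valid, and its two sides form its only mean valid partition. Theorem 1 gives an NE with $x_{a,j}=1/2$ for all $a$ and $j$.

We construct a second NE, using the exact payoffs $\tilde u=u$. Let $U_j=\{e_j\}\cup\{e'_k:k\ne j\}$, which is an up-set. States 2 and 3 select $I(U_2)$ and $I(U_3)$ respectively. State 1 mixes $I(\emptyset)$, $I(U_1)$ and $I(\mathcal E)$ so that $\xi_{e,1}=t$ on $U_1$ and $\xi_{e,1}=-t$ elsewhere, where $t\in[2,3]$. Then $z_{e'_k}=-z_{e_k}=\zeta_k$, with
$$(\zeta_1,\zeta_2,\zeta_3)=\big(\tfrac72-t,\ t-\tfrac12,\ t+\tfrac12\big).$$

By symmetry, $\Gamma_{e'_k,j}=-\Gamma_{e_k,j}$ exactly. By Lemma 3, $\Gamma_{e_k,j}=\mu_kF_j(\zeta_k)+O(1/D)$, which is positive for large $D$. The total gain of $U_j$ in state $j$ is
$$\Sigma_j=\Gamma_{e_j,j}-\sum_{k\ne j}\Gamma_{e_k,j}.$$

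We claim that $U_j$ is optimal in state $j$ whenever $\Sigma_j\ge0$. There are three kinds of up-sets.

- An up-set containing no $e_k$ has gain at most $0$.
- An up-set containing at least two of the $e_k$ contains every $e'_k$, so it has gain at most $0$.
- An up-set containing exactly one $e_k$ has gain at most that of $U_k$. For $k\ne j$ this gain is negative, because $\Sigma_j\ge0$ implies $\Gamma_{e_j,j}>\Gamma_{e_k,j}$.

This proves the claim. If $\Sigma_j=0$, then $\emptyset$ and $\mathcal E$ are optimal as well.

Now $\Sigma_1=13(5/2-t)+O(1/D)$ is continuous in $t$. So $\Sigma_1=0$ for some $t=5/2+O(1/D)$. At this $t$, equation (5) gives
$$\Sigma_2=3F_2(2)-9F_2(1)-F_2(3)+O(1/D)=\tfrac{37}{200}+O(1/D),$$
$$\Sigma_3=F_3(3)-9F_3(1)-3F_3(2)+O(1/D)=\tfrac1{2000}+O(1/D).$$
Both are positive for large $D$, so the profile is an exact equilibrium. The sets $I(U_2)$ and $I(U_3)$ meet both sides of the graph, so they belong to no mean valid partition. ∎

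### C. Proof of Theorem 4

#### 1) Membership in PPAD

On the cube $[0,1]^{n|V|}$, let $\Psi(x)_j$ be the Euclidean projection of $x_j+u_j(x)$ onto $\mathcal S(G)$. The point $\Psi(x)_j$ maximizes over $\mathcal S(G)$ the linear function with coefficients
$$\tilde u_j=u_j(x)+x_j-\Psi(x)_j.\tag{6}$$

The map $\Psi$ has a polynomial Lipschitz constant by Lemma 2. It is computable in polynomial time, by Section V-A and convex quadratic programming [12]. For maps with these two properties, finding $x$ with $\|x-\Psi(x)\|_\infty\le\eta$ is in PPAD [13]. By (6) and Lemma 2, $\Psi(x)$ is then a $(\Lambda+1)|V|\eta$-equilibrium. Take $\eta=\varepsilon/((\Lambda+1)|V|)$.

#### 2) The source problem

An instance of Pure-Circuit has variables with values in $\{0,1,\bot\}$. Each variable is the output of exactly one gate. There are two kinds of gates.

- NOR has inputs $a,b$ and output $o$. If both inputs are $0$, the output must be $1$. If some input is $1$, the output must be $0$.
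- PURIFY has input $a$ and outputs $o,o'$. At least one output must be in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs must equal it.

Finding an assignment that satisfies all gates is PPAD-complete [11, Theorem 2.1]. We may assume that each variable is an input of at most one gate, because trees of PURIFY gates supply copies.

Attach an affine form to each variable:
$$\text{NOR: }\ \ell_o=-8X_a-8X_b-6;\qquad\text{PURIFY: }\ \ell_o=8X_a+2,\quad\ell_{o'}=8X_a-2.$$
It suffices to approximate, within $1/4$ in each coordinate, a vector $X$ with entries in $[-1,1]$ such that for every variable $o$,
$$\ell_o(X)\ge2\ \Rightarrow\ X_o=1,\qquad \ell_o(X)\le-2\ \Rightarrow\ X_o=-1.\tag{7}$$

To see this, decode an approximate value of at least $3/4$ as $1$, one of at most $-3/4$ as $0$, and any other as $\bot$. The values $X_o=\pm1$ are decoded as $1$ and $0$. A decoded $1$ implies $X_a\ge1/2$, and a decoded $0$ implies $X_a\le-1/2$. Substitution in the forms then gives the NOR conditions and the copying condition of PURIFY. Finally, in a PURIFY gate, $X_a\ge0$ gives $\ell_o\ge2$ and $X_a\le0$ gives $\ell_{o'}\le-2$. So one output is always in $\{0,1\}$.

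#### 3) The construction

Take $R_2=R=200$, $R_3=1$, $\rho_2=1$, $k_2=0$, $\rho_3=10^{-4}$ and $k_3=100$. Then $F_1(z)=z$ and $F_2(z)=z/2$. The slope of $F_3$ is $10^{-5}$ on $[-100,100]$ and at least $1/20$ elsewhere.

If $n>3$, give each state $j>3$ probability $D^{-2}/n$ and put $H_j=H_3+j$. These states change $w_1,w_2,w_3$, and hence $u_1,u_2,u_3$, by $O(D^{-2})$. Lemma 3 allows such a perturbation, so we need not consider them further.

Let $K=10^{11}$. The order has three kinds of elements.

*Cells.* Each variable $o$ has a row of cells $e_1,\dots,e_{34}$, each of weight $K$ and bias $5R$. Label $e_1$ by $o$. If $o$ is the output of a NOR gate, label eight of $e_3,e_5,\dots,e_{33}$ by each input. If it is an output of a PURIFY gate, label $e_2,e_4,\dots,e_{16}$ by the input.

Write $\chi_i=X_a$ if $e_i$ has label $a$, and $\chi_i=1$ if it has no label. Then, identically in $X$,
$$\sum_{i=1}^{34}(-1)^{i-1}\chi_i=X_o-\ell_o(X)+\theta_o,\tag{8}$$
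where $\theta_o$ is $-23$, $9$ and $5$ for the three forms respectively. Give each cell a *target* $\zeta_e$, equal to $R+\theta_o$ for $e_1$, to $R$ for $e_{34}$, and to $0$ otherwise.

*Hubs.* For $1\le i\le33$, put a hub above $e_i$ and $e_{i+1}$. It is a *1-hub* if $i$ is odd and a *2-hub* if $i$ is even. For each variable, put a *3-hub* above all cells with that label. There are at most 17 such cells. A $j$-hub $\omega$ has weight $1$ and bias
$$\beta_\omega=-K\sum_{\text{cells }e<\omega}\big(5R-F_j(\zeta_e)\big)<0.\tag{9}$$
Each cell lies below exactly one 1-hub, at most one 2-hub, and at most one 3-hub.

*Anchors.* There are four anchors.

| Anchor | Weight | Bias | Lies below |
|---|---|---|---|
| $P$ | $N^2$ | $1$ | all 1-hubs |
| $\bar P$ | $N^2$ | $-1$ | $S$ and all 3-hubs |
| $S$ | $N$ | $1/4$ | all 2-hubs |
| $\bar S$ | $N$ | $-1/4$ | $P$ and all 3-hubs |

The order is the transitive closure of these relations. The biases are bounded independently of $D$ and of the circuit. We first choose $D$ as a large constant and set $\varepsilon=D^{-4}$. We then let $N$ be a large constant times the number of variables. The market does not depend on the circuit, and the graph has polynomial size.

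#### 4) From approximate to exact optimality

Let $x$ be an $\varepsilon$-equilibrium. Put $x'=\Psi(x)$ and define $\tilde u$ by (6). Optimality of $x'_j$ for $\tilde u_j$, together with (2), gives
$$\|x'_j-x_j\|_2^2\le\langle u_j(x),x'_j-x_j\rangle\le D^{-4}.\tag{10}$$
Since $\Lambda$ is bounded in $D$, we have $\tilde u=u(x')+O(D^{-2})$ at every node. In particular $\tilde u>0$, so $x'_j$ is a mixture of maximal independent sets. Hence Appendix A applies to $x'$, and from now on $\xi$, $z$ and $\Gamma$ refer to $x'$ and $\tilde u$.

Let $X_o$ be the value of $\xi_{\cdot,3}$ at the 3-hub of $o$. By (10), we can read $X_o$ from $x$ to within $2D^{-2}\le1/4$. It remains to prove (7).

Call a set of elements *raisable* in state $j$ if a small uniform increase of $\xi_{\cdot,j}$ on it preserves the order constraints and the range $[-R_j,R_j]$. Define *lowerable* in the same way. Only the relations listed in the construction need to be checked. By optimality,
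$$\text{a raisable set has total gain}\le0,\qquad\text{a lowerable set has total gain}\ge0.\tag{11}$$

Suppose that $\max_e\xi_{e,1}>Z_0+R+1$. The elements attaining the maximum form a lowerable set. All have negative gain in state 1 by Lemma 3(b), contrary to (11). The minimum is treated in the same way. So all $\xi_{e,1}$ and $z_e$ are bounded independently of $D$.

For large $D$, the limits $\pm R_1$ are therefore never reached, and Lemma 3(a) gives
$$\big|\Gamma_{e,j}/\mu_e-\beta_e+F_j(z_e)\big|\le10^{-9}\qquad\text{for all }e\text{ and }j\le3.\tag{12}$$

#### 5) The anchors

**Lemma 4.** *Writing $\xi_e=(\xi_{e,1},\xi_{e,2},\xi_{e,3})$, we have*
$$\xi_P=(-R,R,1),\quad\xi_{\bar P}=(R,-R,-1),\quad\xi_S=(R,-R,1),\quad\xi_{\bar S}=(-R,R,-1).$$
*The first coordinates hold within $0.02$, and the others hold exactly.*

*Proof.* Each cell and hub has bounded gain. So we can choose $N$ such that, in each state, their absolute gains sum to at most $N/100$, and to at most $N^2/100$ when $S$ and $\bar S$ are included.

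*The anchors $P$ and $\bar P$.* In state $j$, the elements $e\ge P$ with the same value as $P$ form a raisable set unless that value is $R_j$. The corresponding set of elements $e\le P$ is lowerable unless the value is $-R_j$. Neither set contains $\bar P$.

For $j=1$, (11) gives $|\Gamma_{P,1}|\le N^2/100$, so $|z_P-1|\le0.02$. The gains of $P$ in states 2 and 3 then exceed $N^2/100$. This forces $\xi_{P,2}=R$ and $\xi_{P,3}=1$, and the first coordinate follows. The argument for $\bar P$ is symmetric.

*The anchor $S$.* Only hubs lie above $S$, and only $\bar P$ lies below it. If $z_S\le1.02$, then $\Gamma_{S,3}>N/100$, which forces $\xi_{S,3}=1$. In that case $z_S\ge(R-0.02)-R+1=0.98$. So $z_S\ge0.98$ in every case.

The gains of $S$ in states 1 and 2 are therefore negative, and $\{S\}$ cannot be lowerable in those states. Thus $\xi_{S,1}=\xi_{\bar P,1}$ and $\xi_{S,2}=-R$. This gives $z_S\le1.02$, and hence $\xi_{S,3}=1$.

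*The anchor $\bar S$.* This element is minimal. If $z_{\bar S}\ge-1.02$, its gain in state 3 is negative, which forces $\xi_{\bar S,3}=-1$. In that case $z_{\bar S}\le-0.98$, because $\bar S<P$. So $z_{\bar S}\le-0.98$ in every case.

Its gains in states 1 and 2 therefore exceed $N/100$. Only $P$ and hubs lie above it, so (11) forces $\xi_{\bar S,1}=\xi_{P,1}$ and $\xi_{\bar S,2}=R$. This gives $z_{\bar S}\ge-1.02$, and hence $\xi_{\bar S,3}=-1$. ∎

By Lemma 4, every hub is high in the two states other than its own:
$$\begin{aligned}
&\text{1-hubs:}&&\xi_{\omega,2}=R,&&\xi_{\omega,3}=1;\\
&\text{2-hubs:}&&\xi_{\omega,1}\ge R-1,&&\xi_{\omega,3}=1;\\
&\text{3-hubs:}&&\xi_{\omega,1}\ge R-1,&&\xi_{\omega,2}=R.
\end{aligned}\tag{13}$$

#### 6) The hubs

Put $\tau=10^{-7}$. For a $j$-hub $\omega$, let
$$E_\omega=\sum_{\text{cells }e<\omega}\big(F_j(z_e)-F_j(\zeta_e)\big).$$

**Lemma 5.**

*(a) In state $j$, each cell has the value of its $j$-hub, or the value $R_j$ if it has none.*

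*(b) For a $j$-hub with $j\in\{1,2\}$, we have $E_\omega\le\tau$ if $\xi_{\omega,j}>-R+1$, and $E_\omega\ge-\tau$ if $\xi_{\omega,j}<R-1$.*

*(c) For the 3-hub of $o$, we have $E_\omega\le\tau$ if $X_o>-1$, and $E_\omega\ge-\tau$ if $X_o<1$.*

*Proof.* We first show that $\xi_{e,1}\le3R$ for all $e$. Otherwise, consider the lowerable set on which $\xi_{\cdot,1}$ is largest. It contains no anchor, and all its elements have $z_e>2R-1$. In state 1, each of its cells has gain less than $K(5R-\zeta_e)$, and each of its hubs has gain less than $\beta_\omega$. The set contains the 1-hub of each of its cells. Grouping cells with their 1-hubs and using (9), we find a negative total gain, contrary to (11).

Thus $z_e\le4R+1$ for all $e$, and every cell has positive gain in every state. No single cell is raisable, so each cell takes the minimum of the values of its hubs. With Lemma 4, this also gives $|z_e|\le4R+1$ for all cells and hubs.

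(a) The claim now follows from (13), except in state 1 for a 1-hub $\omega$ with $\xi_{\omega,1}\ge R-1$. Such a hub and those of its cells that share its value form a lowerable set. Each such cell has $z_e\ge-2$. If one of the two cells of $\omega$ is missing from the set, the total gain is at most
$$-K(10R-R-23)+K(5R+3)+4R+2<0.$$
So both cells share the value of $\omega$.

(b), (c) Consider a $j$-hub together with its cells. By (9) and (12), their total gain in state $j$ differs from $-KE_\omega$ by at most
$$17K\cdot10^{-9}+4R+2\le K\tau.$$
Under the first hypothesis in (b) or (c), Lemma 4 shows that the hub is strictly above its anchors in state $j$, so the set is lowerable. Under the second hypothesis, (13) shows that the cells are strictly below their other hubs, so the set is raisable. Apply (11). ∎

#### 7) The rows

**Lemma 6.** *In the row of $o$, put $r=(X_o-\ell_o(X))/34$. Then $|r|\le23/34$, and*
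$$\big|z_{e_i}-\zeta_{e_i}-(-1)^{i-1}r\big|\le10^{-3}\qquad(1\le i\le34).$$

*Proof.* The bound on $r$ follows from $|\ell_o|\le22$. For $1\le i\le33$, let $s_i$ be the value, in its own state, of the hub placed above $e_i$ and $e_{i+1}$. Put $s_0=s_{34}=R$. By Lemma 5(a),
$$z_{e_i}=s_{i-1}+s_i+\chi_i.$$

Define $s^*_0=R$, and define $s^*_1,\dots,s^*_{34}$ recursively by
$$s^*_{i-1}+s^*_i+\chi_i=\zeta_{e_i}+(-1)^{i-1}r.$$
The alternating sum of these equations, together with (8), gives $s^*_{34}=R$. Also $|s^*_1|\le25$, and $|s^*_i|\le|s^*_{i-1}|+2$ for $2\le i\le33$. Hence $|s^*_i|\le89<R-1$ for $1\le i\le33$.

Put $t_i=s_i-s^*_i$, so that $t_0=t_{34}=0$. We must bound $M=\max_i|t_{i-1}+t_i|$. For the $i$th hub of the row, $E_\omega$ equals $t_{i-1}+2t_i+t_{i+1}$ if $i$ is odd, and half of this if $i$ is even. If $t_i>0$ then $s_i>-R+1$, and if $t_i<0$ then $s_i<R-1$. Lemma 5(b) therefore gives
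$$t_i(t_{i-1}+2t_i+t_{i+1})\le2\tau|t_i|.$$
Summing over $i$ and using $|t_i|\le34M$, we obtain
$$M^2\le\sum_{i=1}^{34}(t_{i-1}+t_i)^2\le2\tau\sum_{i=1}^{33}|t_i|\le2244\,\tau M.$$
So $M\le10^{-3}$. ∎

#### 8) Completion of the proof

Let $\omega$ be the 3-hub of $o$. Apart from the first cell $e_1$ in the row of $o$, at most 16 cells lie below $\omega$. Each of them has target $0$ and, by Lemma 6, satisfies $|z_e|\le1$. Together they contribute at most $16\cdot10^{-5}$ to $E_\omega$ in absolute value. For $e_1$, both $z_{e_1}$ and $\zeta_{e_1}$ exceed $100$, where $F_3$ has slope at least $1/20$.

Suppose that $\ell_o(X)\ge2$. Then $r\le-1/34$, so $z_{e_1}-\zeta_{e_1}<-1/40$ by Lemma 6. Hence
$$E_\omega\le-\tfrac1{800}+16\cdot10^{-5}<-\tau,$$
and Lemma 5(c) forces $X_o=1$. If $\ell_o(X)\le-2$, the same estimate gives $E_\omega>\tau$, and so $X_o=-1$. This proves (7) and the theorem. ∎
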